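# How Many Outliers Can a Generator Architecture Correct? An Exact Cut Formula for Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering the input of a generative network from measurements of which a few are arbitrarily corrupted, and we ask how the number of correctable outliers depends on the wiring of the network. For linear networks with generic weights, the answer is a minimum cut. We give an exact combinatorial answer for nonlinear networks on an arbitrary directed acyclic graph. It is the same for the leaky ReLU and for every smooth non-affine activation with positive derivative. It covers recovery of one signal and of all signals simultaneously, and a variant covers one signal under the ReLU. In particular, it characterizes the architectures that are injective for almost all parameters. Deciding whether an architecture identifies a given signal takes polynomial time, while deciding whether it identifies all signals is coNP-complete. For deep, wide networks with convolutional wiring and untied weights on a $\nu$-dimensional grid, the critical number of measurements per latent variable is $2^\nu$, in place of the factor $2$ familiar from Whitney's embedding theorem.

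## 1 Introduction

In compressed sensing with a generative model [3], the unknown signal is the output $G(z_0)\in\mathbb R^n$ of a known network with input $z_0\in\mathbb R^k$. If some sensors fail, we observe
$$y=\mathcal MG(z_0)+e,\qquad \|e\|_0\le l,$$
where $\mathcal M\in\mathbb R^{m\times n}$. Yi, Le, Wang, Wu and Xu [1] studied the decoder
$$\min_{z\in\mathbb R^k}\|\mathcal MG(z)-y\|_0 \tag{1.1}$$
for fully connected linear and leaky ReLU networks with random weights. Their assumption on the hidden layers is that each has at least $k$ neurons. This is a cut condition, and their experiments include a convolutional generator, whose cuts are quite different. We therefore ask: *given only the graph of the generator and of the measurements, exactly how many outliers can be corrected?*

Earlier work on nonlinear generators mostly concerns dense matrices or proceeds one layer at a time. Further guarantees under outliers appear in [2, 5]. In [6, 7], networks are inverted layer by layer under expansion assumptions. In [8], the authors characterize injective ReLU layers, including convolutional ones, and use dense random projections to show that an end-to-end doubling of dimension suffices. See [9] for a single Gaussian ReLU layer and [10] for observability of leaky ReLU dynamics. For a dense generic projection of a $k$-dimensional set, $2k+1$ measurements identify all points [11] and $k+1$ identify a typical point [12]. We claim no novelty for these counts.

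For general graphs, the known answers are linear or local. The generic rank of a linear network is a number of disjoint paths [13, 14], and minimum cuts govern network error correction [15]. Generic rank also describes the local solution sets of structured nonlinear systems [16]. However, the rank of a Jacobian does not tell whether two distant inputs have the same output. To our knowledge, this global question has not been answered for general architectures.

Our contributions are the following.

- We determine exactly which sets of neurons can be the set on which two runs of a generic network differ. This gives the number of correctable outliers for every architecture (Theorem 4.7).
- We give a polynomial-time test for identifiability of one signal, and we prove that generic injectivity is coNP-complete with a single hidden layer (Theorems 3.2 and 3.3). In contrast, generic global rigidity of graphs has an efficient randomized test [17].
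- We treat one signal under the ReLU, which [1] leaves aside (Theorem 4.8).
- We apply the formula to fully connected networks, where it corrects the nonlinear guarantee of [1], and to convolutional wiring, where the factor $2^\nu$ appears (Theorems 5.1 and 5.2).

Section 2 defines the model and the cut formula, and Section 3 studies its computation. Section 4 proves the recovery guarantees. Section 5 contains the applications, and Section 6 concludes.

**Notations:** In a directed graph, $\partial D$ is the set of vertices outside $D$ that have a parent in $D$. A set $Y$ is *linked from* $X$ if there are $|Y|$ vertex-disjoint directed paths that start in $X$ and end at the vertices of $Y$. Paths of length zero are allowed. The linkage is *through* $D$ if on each path all vertices but the last lie in $D$. "Almost every" refers to Lebesgue measure, and $x_+=\max(x,0)$.

## 2 Problem Statement

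An *architecture* is a finite directed acyclic graph with vertex set $I\sqcup H\sqcup O$. The $k\ge1$ inputs $I$ have no parents, the $m$ outputs $O$ have no children, and $H$ consists of the hidden neurons. Each edge has its own weight $w_{uv}$, and each non-input vertex has a bias $b_v$. The network computes
$$x_u=z_u\ \ (u\in I),\qquad p_v=b_v+\sum_{u\to v}w_{uv}x_u,\qquad x_v=\begin{cases}a(p_v),&v\in H,\\ p_v,&v\in O.\end{cases}$$
We write $F(z)=(x_v)_{v\in O}$ and use $F$ in place of $\mathcal MG$ in (1.1). Thus $\mathcal M$ is part of the graph. It may be sparse, and skip connections are allowed.

Unless stated otherwise, the activation $a$ is one of the following:

- the leaky ReLU $a(s)=\max(s,hs)$, with $0<h<1$;
- a non-affine $C^\infty$ function on $\mathbb R$ with $a'>0$, such as tanh, the sigmoid or softplus.

Fix $z_0$ and a set $R\subseteq I\cup H$, which specifies what may be chosen after the weights are seen. An *$R$-pair* is obtained as follows. First change the coordinates of $z_0$ and the biases at vertices of $R$ arbitrarily, and call the resulting input $z$. Then run the resulting network on $z$ and on any $z'\ne z$. The *difference set* of the pair is
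$$D=\{v:x_v(z)\ne x_v(z')\}.$$
Let $\operatorname{dist}_R(w,b)$ be the minimum of $|D\cap O|=\|F(z)-F(z')\|_0$ over all $R$-pairs. Three choices matter most:

- $R=\emptyset$ describes recovery of the given signal $z_0$.
- $R=I$ describes recovery of all signals.
- $R=I\cup H$ describes recovery of all signals for all biases.

**Definition 2.1.** A nonempty set $D$ of vertices is *$R$-admissible* if:

- **(A1)** every non-input vertex of $D$ has a parent in $D$;
- **(A2)** every nonempty $B\subseteq\partial D$ has, in total, more than $|B|$ parents in $D$;
- **(A3)** there is a set $C\subseteq D\cap H$, linked from $R$, such that $\partial D$ is linked from $(D\cap I)\cup C$ through $D$.

The two linkages in (A3) may intersect each other, and the first need not stay in $D$. We define
$$\delta_R=\min\{|D\cap O|:\ D\text{ is }R\text{-admissible}\}. \tag{2.1}$$
An input together with all its descendants is admissible, so the minimum exists. It depends only on the graph and on $R$.

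**Remarks:** (1) At each vertex of $\partial D$, the incoming differences must cancel. Condition (A2) says that generic weights permit this. It strengthens the stopping set condition of coding theory [18], which is the case $|B|=1$. Condition (A3) assigns a degree of freedom to each cancellation. One can vary an input difference, or move the operating point of a neuron in $C$ and thereby change its secant slope.

(2) For the identity activation, Menger's theorem and [13] give the generic distance $\min\{|D\cap O|:|\partial D|<|D\cap I|\}$, whatever $R$ is. Formula (2.1) is the nonlinear counterpart.

## 3 Finding Admissible Sets

### 3.1 A Peeling Algorithm for One Signal

Call a nonempty set $B\subseteq\partial X$ *tight for $X$* if it has at most $|B|$ parents in $X$. Thus (A2) says that no set is tight for $D$.

**Lemma 3.1.** *An inclusion-minimal tight set $B$ has a perfect matching with its set $N$ of parents in $X$.*

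*Proof:* Each nonempty proper subset of $B$ has more parents in $X$ than elements. Removing one vertex from $B$ shows that $|N|\ge|B|$ if $|B|\ge2$. For $|B|=1$ this follows from $B\subseteq\partial X$. Hence $|N|=|B|$, and Hall's theorem applies. $\square$

**Algorithm 1 (Peeling).** Given $K\subseteq O$, set $X=I\cup H\cup K$. Apply the following rules until none applies, and return $X$.

1. Delete a non-input vertex of $X$ that has no parent in $X$.
2. If $B$ is a minimal tight set for $X$, delete all parents of $B$ from $X$.
3. If $B$ is a minimal subset of $\partial X$ that is not linked from $X\cap I$ through $X$, delete all parents of $B$ from $X$.

**Theorem 3.2.** *Algorithm 1 runs in polynomial time. It returns the unique maximal $\emptyset$-admissible set $D$ with $D\cap O\subseteq K$, or the empty set if there is none. Hence for each fixed $l$, the inequality $\delta_\emptyset\ge2l+1$ can be tested in polynomial time.*

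*Proof:* Each step deletes a vertex. Linkages are tested by maximum flow. By Hall's theorem, a set $B\subseteq\partial X$ contains no tight set exactly when it can be matched into $X$ after any one of its vertices is duplicated. The minimal sets in rules 2 and 3 can therefore be found by removing candidates one at a time.

A nonempty final set is admissible. It remains to show that no rule deletes a vertex of an admissible $D\subseteq X$. For rule 1 this is (A1).

For rule 2, take $N$ and the matching from Lemma 3.1. If $D$ meets $N$, the partners of $D\cap N$ form a tight set for $D$, contradicting (A2).

For rule 3, suppose that $v\in B$ has a parent in $D$. Let $\mathcal P$ link $B\setminus\{v\}$ from the inputs through $X$, and let $\mathcal Q$ link $\partial D$ from the inputs through $D$. Each path of $\mathcal P$ that meets $D$ leaves it for the last time by entering some $y\in\partial D$. Replace its part up to $y$ by the path of $\mathcal Q$ ending at $y$. Then add the path of $\mathcal Q$ ending at $v$.

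The retained parts are mutually disjoint and avoid $D\cup\{v\}$. The new parts are mutually disjoint and lie in $D$, apart from their endpoints. We have linked $B$ through $X$, a contradiction.

For the last claim, run the algorithm on every $K$ with $|K|\le2l$. $\square$

**Remarks:** For $R=I\cup H$, condition (A3) follows from (A2) by taking $C=D\cap H$ and applying Hall's theorem. Rules 1 and 2 therefore solve this case as well. The intermediate case $R=I$ is different.

### 3.2 Hardness for All Signals

**Theorem 3.3.** *Deciding whether $\delta_I\ge1$ is coNP-complete, even for architectures with one hidden layer.*

*Proof:* An admissible set avoiding $O$, together with its two linkages, can be checked in polynomial time. For hardness, we reduce from satisfiability of a CNF formula.

There are two kinds of inputs. The *selectors* are a root $r$ and one input for each literal. Each *pinned* input $s$ has a private path $s\to u\to o$ to an output, where $u$ and $o$ have no other edges. Every other hidden neuron has one selector parent, one pinned parent and one child.

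For each variable $i$, create a pinned input $s_i$. For each of its two literals $\lambda$, create three outputs with two hidden parents each. These six neurons are fed by $\lambda$ and $s_i$.

We encode an implication $\sigma\Rightarrow\sigma_1\vee\dots\vee\sigma_j$ between selectors by a new output and a new pinned input. The output has one hidden parent fed by $\sigma$, and two fed by each $\sigma_i$. The new pinned input feeds all these parents. We encode $\lambda\Rightarrow r$ for each literal $\lambda$, and $r\Rightarrow\mathcal C$ for each clause $\mathcal C$.

Suppose that $D$ avoids $O$ and satisfies (A1) and (A2). No vertex outside $D$ has exactly one parent in $D$. Going backwards along the private paths, we see that $D$ contains none of their vertices. Any other hidden neuron then lies in $D$ exactly when its selector does. So $D$ is determined by its set $Z$ of selectors. Since outputs have disjoint parent sets, a set of this form satisfies (A2) exactly when $Z$ satisfies all the implications.

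We claim that (A3) holds exactly when $Z$ contains no complementary literals. If both literals of variable $i$ lie in $Z$, their six outputs need six paths. At most two of these start at inputs. At most three start in $C$, since the neurons concerned have only three input parents in total. So (A3) fails.

Conversely, suppose there are no complementary literals. For each literal $\lambda\in Z$, serve its first output by a path from $\lambda$. Put one parent of each of its other two outputs into $C$, linked from $\lambda$ and $s_i$ respectively. For each implication output in $\partial D$, put one of its parents in $D$ into $C$, linked from the implication's pinned input. This gives (A3).

Thus $\delta_I=0$ exactly when some nonempty consistent $Z$ satisfies the implications. Such a $Z$ contains $r$, so it exists exactly when the formula is satisfiable. $\square$

## 4 Performance Analysis

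We first express a failure of recovery as a system of equations. We then show that this system is solvable for a set of parameters of positive measure exactly when its difference set is admissible.

### 4.1 Recovery Conditions and Collision Equations

We use the following criterion from [4], restated in [1, Theorem 4.1].

**Lemma 4.1.** *A vector $z$ is the unique minimizer of $\|F(\cdot)-F(z)-e\|_0$ for every $e$ with $\|e\|_0\le l$ if and only if $\|F(z')-F(z)\|_0\ge2l+1$ for all $z'\ne z$.*

Every difference set satisfies (A1). Fix a nonempty $D$ satisfying (A1), and put $A=D\cap I$ and $B=\partial D$. Let $t\in\mathbb R^R$ be the shift applied to $z_0$ and $b$, and let $p_v$ be the pre-activations at the resulting input $z$. Given $\Delta_A\in\mathbb R^A$, define in topological order
$$q_v=\sum_{u\in D,\ u\to v}w_{uv}\Delta_u,\qquad
\Delta_v=\begin{cases}a(p_v+q_v)-a(p_v),&v\in D\cap H,\\ q_v,&v\in D\cap O.\end{cases} \tag{4.1}$$
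Extend $\Delta_A$ by zero to $I$. Since $a$ is injective, induction shows that the pair $(z,z+\Delta_A)$ has difference set $D$ exactly when
$$q_B=0\qquad\text{and}\qquad\Delta_u\ne0\ \text{ for all }u\in D. \tag{4.2}$$

Write $\alpha_u=a'(p_u)$ and $\alpha'_u=a'(p_u+q_u)$, and denote first variations by dots. For $u\in D\cap H$,
$$\dot x_u=\alpha_u\dot p_u,\qquad
\dot\Delta_u=\alpha'_u(\dot p_u+\dot q_u)-\dot x_u=\alpha'_u\dot q_u+(\alpha'_u-\alpha_u)\dot p_u. \tag{4.3}$$
Hence the Jacobian of $q_B$ with respect to $(\Delta_A,t)$ factors as
$$J=T\begin{pmatrix}\mathrm{Id}_A&0\\0&\Lambda P\end{pmatrix},\qquad
\Lambda=\operatorname{diag}(\alpha'_u-\alpha_u)_{u\in D\cap H}. \tag{4.4}$$
Both $T$ and $P$ are path matrices: each entry is a sum, over directed paths, of products of edge gains.

- For $v\in B$ and $u\in D\setminus O$, the entry $T_{vu}$ sums over paths from $u$ to $v$ through $D$. An edge $i\to j$ has gain $w_{ij}\alpha'_j$ if $j\in D$, and $w_{ij}$ if $j\in B$.
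- For $u\in D\cap H$ and $r\in R$, the entry $P_{ur}=\partial p_u/\partial t_r$ sums over all paths from $r$ to $u$. An edge $i\to j$ has gain $\alpha_iw_{ij}$, with $\alpha_i=1$ at inputs.

These two factors will give the two linkages in (A3).

### 4.2 Rank Lemmas

**Lemma 4.2** (Lindström [13]). *In an acyclic graph, consider the minor of the path matrix with start set $X$ and end set $Y$, where $|X|=|Y|$. It is a nonzero polynomial in the edge gains if and only if $Y$ is linked from $X$.*

**Lemma 4.3.** *Let $W$ be the $\partial D\times D$ matrix of weights. For almost every choice of these weights, $W$ has a kernel vector with no zero entry if and only if $D$ satisfies (A2).*

*Proof:* Almost surely, every square submatrix whose support contains a perfect matching is invertible. If (A2) fails, Lemma 3.1 gives rows that force every kernel vector to vanish on $N$.

If (A2) holds, then for each $u\in D$, Hall's theorem matches $\partial D$ into $D\setminus\{u\}$. So column $u$ lies in the span of the others, and some kernel vector is nonzero at $u$. A generic linear combination of these vectors has no zero entry. $\square$

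The next lemma is the only place where nonlinearity is needed. For distinct points $s,s'$ at which $a$ is smooth, let
$$\gamma(s,s')=\frac{a(s')-a(s)}{s'-s}.$$
Let $\Sigma\subseteq\mathbb R^2$ be the set of all pairs $(a'(s),a'(s'))/\gamma(s,s')$.

**Lemma 4.4.** *No nonzero polynomial $\beta_0+\beta_1x+\beta_2y+\beta_3xy$ vanishes on $\Sigma$. Consequently, a nonzero polynomial in $2j$ variables that is affine in each variable does not vanish identically on $\Sigma^j$.*

*Proof:* Suppose that the first polynomial vanishes on $\Sigma$. Exchanging $s$ and $s'$ gives $\beta_1=\beta_2$, since $a'$ is not constant. Thus
$$\beta_0\gamma^2+\beta_1\gamma\,\big(a'(s)+a'(s')\big)+\beta_3a'(s)a'(s')=0. \tag{4.5}$$

For the leaky ReLU, take $s<0<s'$. Then $\beta_0\gamma^2+\beta_1(1+h)\gamma+\beta_3h=0$ for every $\gamma\in(h,1)$, so all coefficients vanish.

For smooth $a$, put $f=a'$ and $(s,s')=(x-\varepsilon,x+\varepsilon)$. Up to $o(\varepsilon^2)$,
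$$\gamma=f+\tfrac16f''\varepsilon^2,\qquad a'(s)+a'(s')=2f+f''\varepsilon^2,\qquad a'(s)a'(s')=f^2+(ff''-f'^2)\varepsilon^2.$$
Hence (4.5) gives
$$\beta_0+2\beta_1+\beta_3=0,\qquad \theta ff''=\beta_3f'^2,\qquad\text{where }\theta=\tfrac23(\beta_1+\beta_3).$$
If $\theta=0$, then $\beta_3=0$ because $f'\not\equiv0$, and all coefficients vanish.

Suppose $\theta\ne0$. Then $g=f'/f$ is a nonzero solution of $g'=(\beta_3/\theta-1)g^2$ on all of $\mathbb R$. Such a solution would blow up at a finite point unless $\beta_3=\theta$. So $g$ is a nonzero constant, $f$ is an exponential, and $(\beta_0,\beta_1,\beta_3)$ is a nonzero multiple of $(-4,1,2)$. With $S=\sinh(g\varepsilon)/(g\varepsilon)$, equation (4.5) becomes
$$-4S^2+2S\cosh(g\varepsilon)+2=0.$$
This is false for large $\varepsilon$.

For the second claim, fix one pair of variables at a time, keeping the polynomial in the remaining variables nonzero. $\square$

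### 4.3 Generative Models via Nonlinear Networks on Arbitrary Graphs

**Lemma 4.5.** *Fix $z_0$, $b$ and $R$. For almost every $w$, the difference set of every $R$-pair is $R$-admissible.*

*Proof:* There are finitely many sets $D$, so fix one satisfying (A1). If (4.2) has a solution and $w$ is outside a null set, Lemma 4.3 gives (A2). It remains to prove (A3), and we may assume $B\ne\emptyset$.

For the leaky ReLU, replace each occurrence of $a$ in the network and in (4.1) by one of its two linear branches. There are finitely many choices, and every solution of (4.2) solves one of the resulting systems. We may thus assume that $q_B$ is smooth in $(w,\Delta_A,t)$. Formula (4.4) holds with the slopes of the chosen branches.

Restrict to the open set where all $\Delta_u$, $u\in D$, are nonzero. For each $v\in B$, choose a parent $u(v)\in D$. In topological order, the matrix
$$\big(\partial q_v/\partial w_{u(v')v'}\big)_{v,v'\in B}$$
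is triangular, with nonzero diagonal entries $\Delta_{u(v)}$. So $q_B$ is a submersion in $(w,\Delta_A,t)$.

The parametric transversality theorem [19] states that if $0$ is a regular value of a smooth map of $(w,\xi)$, then for almost every $w$ it is a regular value of the map of $\xi$ alone. Hence, for almost every $w$, the matrix $J$ has rank $|B|$ at every solution of (4.2).

Apply the Cauchy–Binet formula to a nonzero $|B|\times|B|$ minor of (4.4). It gives a set $U\subseteq D\setminus O$ of size $|B|$ such that the columns $U$ of $T$ are independent and the rows $U$ of the second factor are independent. Put $C=U\cap H$. Then the rows $C$ of $P$ are independent. By Lemma 4.2, $C$ is linked from $R$, and $B$ is linked from $U$ through $D$. This is (A3). $\square$

The converse needs more than a dimension count. The two runs share their weights, and $J$ must have full rank at an actual solution of (4.2).

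**Lemma 4.6.** *Fix $z_0$ and an $R$-admissible set $D$. For all $(w,b)$ in some nonempty open set, $D$ is the difference set of an $R$-pair.*

*Proof:* **Step 1: a nonzero minor.** For $u\in H\setminus D$, fix $\alpha_u=a'(1)>0$. Regard the entries of $J$ as polynomials in $w$ and in independent variables $(\alpha_u,\alpha'_u)$, $u\in D\cap H$.

Take $C$ from (A3). Substitute $(\alpha_u,\alpha'_u)=(1,2)$ on $C$, and $(1,1)$ on the rest of $D\cap H$. Then
$$J=[\,T_A,\ T_CP_C\,],$$
where subscripts select columns of $T$ and rows of $P$. By Lemma 4.2, both $P_C$ and $[\,T_A,\ T_C\,]$ have full row rank for generic $w$. Therefore so does $J$. Hence some $|B|\times|B|$ minor $\mu(w,\alpha,\alpha')$ of $J$ is a nonzero polynomial. If $B=\emptyset$, put $\mu=1$.

The first two equalities in (4.3) compute the variations by an acyclic linear circuit in which each $\alpha_u$, and each $\alpha'_u$, is the gain of a single gate. As a function of one such variable, $J$ is a fixed matrix plus that variable times a matrix of rank at most one. So $\mu$ is affine in each of these variables.

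**Step 2: a formal collision.** Choose the weights into $B$ generically. Then $\mu$ remains a nonzero polynomial, and Lemma 4.3 gives $\Delta\in(\mathbb R\setminus\{0\})^D$ with $q_B=0$. Here $q$ is defined by the first formula in (4.1).

Now choose the remaining weights generically. Then $\mu(w,\cdot,\cdot)\not\equiv0$, and by (A1), $q_u\ne0$ for all $u\in D\setminus I$. Reset $\Delta_u=q_u$ on $D\cap O$. This changes nothing else, since outputs have no children.

**Step 3: realizing the slopes.** By Lemma 4.4, we can choose smooth points $s_u\ne s'_u$ for $u\in D\cap H$ so that $\mu\ne0$ at
$$(\alpha_u,\alpha'_u)=\frac{\Delta_u}{q_u}\cdot\frac{\big(a'(s_u),a'(s'_u)\big)}{\gamma(s_u,s'_u)}. \tag{4.6}$$
For these $u$, put
$$\kappa_u=\frac{s'_u-s_u}{q_u},\qquad \lambda_u=\frac{\Delta_u}{a(s'_u)-a(s_u)},$$
and put $\kappa_u=\lambda_u=1$ at all other vertices. Define $\tilde w_{uv}=\lambda_uw_{uv}\kappa_v$. Choose biases $\tilde b$ in topological order so that the pre-activation at input $z_0$ equals $s_u$ on $D\cap H$ and $1$ on $H\setminus D$.

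Run (4.1) in this network with $t=0$ and the same $\Delta_A$. Induction gives
$$\tilde q_v=\kappa_vq_v,\qquad \tilde\Delta_u=\Delta_u/\lambda_u.$$
So (4.2) holds.

In the linearization of the new network, divide the variations entering $u$ by $\kappa_u$, and multiply those leaving $u$ by $\lambda_u$. We obtain the circuit with weights $w$ and gains $\kappa_u\lambda_u(a'(s_u),a'(s'_u))$, which are exactly (4.6). The true Jacobian therefore equals $J(w,\alpha,\alpha')$ up to nonzero column factors, and it has full row rank.

The system evaluates $a$ only at smooth points. By the implicit function theorem, (4.2) remains solvable for all parameters near $(\tilde w,\tilde b)$. $\square$

**Theorem 4.7.** *Let $(w,b)$ have an everywhere positive density, for instance independent Gaussian entries. For every architecture, every $z_0$ and every $R$:*

1. *A set occurs with positive probability as the difference set of an $R$-pair if and only if it is $R$-admissible.*
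2. *We have $\operatorname{dist}_R(w,b)\ge\delta_R$ with probability $1$, and equality holds with positive probability.*
3. *The decoder (1.1) almost surely recovers $z_0$ under all $l$-sparse outliers if and only if $2l+1\le\delta_\emptyset$. It almost surely does so for all inputs simultaneously if and only if $2l+1\le\delta_I$.*

*The almost sure guarantees also hold for arbitrary fixed biases.*

*Proof:* Parts 1 and 2 follow from Lemmas 4.5 and 4.6. Part 3 then follows from Lemma 4.1. Lemma 4.5 holds for each fixed $b$, which gives the last statement. $\square$

**Remarks:** (1) An architecture is injective for almost all parameters exactly when $\delta_I\ge1$. By Theorem 3.3, this property is coNP-complete. Injectivity of a ReLU layer with *given* weights is known to be coNP-complete [20]. Here the instance consists of the graph alone.

(2) Part 1 also describes undetectable outliers inside the generator, including outliers in the signal itself as in [21]. To each possibly faulty vertex attach a new input, outside $R$, whose coordinate in $z_0$ is zero. It adds an arbitrary error to that vertex's pre-activation in the second run. These faults can, with positive probability, make a different input reproduce the fault-free measurements exactly when the enlarged graph has an admissible set that meets the original inputs and avoids $O$.

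### 4.4 Generative Models via ReLU Networks

With $a(s)=s_+$, all hidden neurons are inactive with positive probability. A guarantee must therefore depend on the activation pattern. Let $Z=\{v\in H:p_v\le0\}$ be the inactive set at $z_0$.

**Theorem 4.8.** *Let $a$ be the ReLU, let $R=\emptyset$, and fix $Z\subseteq H$. Among parameters with inactive set $Z$, Lemmas 4.5 and 4.6 hold with $\partial D$ replaced by $\partial D\setminus Z$ in Definition 2.1.*

*Proof:* Put $B=\partial D\setminus Z$. If an active neuron or an output has the same value in both runs, it has the same pre-activation. So (4.2) remains necessary, and the proof of Lemma 4.5 applies with this $B$.

In the proof of Lemma 4.6, we now have $J=T_A$, which involves only the slopes $\alpha'_u$. Since $\mu$ is affine in each of them, Step 3 only needs two possible values of $a'(s'_u)/\gamma(s_u,s'_u)$ at each $u\in D\cap H$.

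For $u\notin Z$, take $s_u>0$. The choices $s'_u>0$ and $s'_u<0$ give the values $1$ and $0$. For $u\in Z$, the choices $s_u<0<s'_u$ give every value greater than $1$. In all cases $a(s'_u)\ne a(s_u)$.

Finally, at each $v\in Z\setminus D$, choose the bias so negative that $v$ is strictly inactive in both runs. This persists under small perturbations. $\square$

## 5 Results for Two Families of Architectures

### 5.1 Fully Connected Generators

Consider layers $L_0,\dots,L_{d+1}$ of widths $n_0=k,n_1,\dots,n_d=n,n_{d+1}=m$, with all edges between consecutive layers. Put $\tau=k$, $2k$ or $\infty$ for $R=\emptyset$, $I$ or $I\cup H$, respectively, and let
$$r_j=\min(\tau,\ n_{j-1}-1),\qquad 1\le j\le d+1.$$

**Theorem 5.1.** *If $n_j\le r_j$ for some $j$, then $\delta_R=0$. Otherwise $\delta_R=m-r_{d+1}$.*

*Proof:* If an admissible $D$ meets $L_{j-1}$, then $L_j\setminus D\subseteq\partial D$. By (A2) and (A3), this set has at most $r_j$ elements. So if $n_j>r_j$ for all $j$, then $D$ meets every layer and contains at least $m-r_{d+1}$ outputs.

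For the upper bound, let $j$ be the first index with $n_j\le r_j$, or let $j=d+1$ if there is none. Induction gives $n_i\ge k$ for $i<j$. Choose $B\subseteq L_j$ of size $\min(n_j,r_j)$, and put $D=(L_0\cup\dots\cup L_j)\setminus B$. Then $\partial D=B$, and (A1) and (A2) hold.

Match $B$ into $L_{j-1}$. Link $\min(k,|B|)$ of the partners from the inputs, and put the others into $C$. There are at most $\tau-k$ of them, so $C$ is linked from $R$. This gives (A3). $\square$

**Remarks:** (1) Lemma 4.9 of [1] asserts that a leaky ReLU generator has distance at least $n-k$ at $z_0$ whenever all its widths are at least $k$. Take its last layer as $O$, which is permissible because $a$ is injective. Theorem 5.1 confirms the assertion unless a layer of width $k$ follows a wider layer. In that case it fails, with a probability that later layers cannot reduce. For widths $1,2,1$ and zero biases, an example is $a(z)+a(-z)=(1-h)|z|$. This fold survives small changes of the weights.

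(2) The proof in [1] inserts diagonal matrices of secant slopes between the weight matrices and treats the rescaled weights as independent Gaussians. These slopes depend on the weights. For the leaky ReLU, moving a bias realizes any secant slope in $[h,1]$, so a statement valid for all slope matrices is the case $R=I\cup H$. By Theorem 5.1, no such statement holds almost surely when $m<n$.

(3) For the ReLU with $R=\emptyset$, the same proof applies with $B$ chosen among the active vertices of $L_j$, counting outputs as active. The condition $n_j\le r_j$ becomes the condition that $L_j$ has at most $r_j$ active vertices. In particular, $k+1$ active neurons per layer give distance at least $m-k$, with no expansion between layers.

### 5.2 Generators with Convolutional Wiring

Let $d\ge1$, write $Q_j=\{-j,\dots,j\}^\nu$, and let $\Omega\subset\mathbb Z^\nu$ be a finite box containing $Q_{2d}$. For $0\le j\le d+1$, layer $j$ has $c_j$ vertices, called channels, at each site of $\Omega+Q_j$. Vertices in consecutive layers are joined if their sites differ by an element of $Q_1$. This is the wiring of a transposed convolution with kernel size three and stride one, with untied weights.

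Write $c=c_{d+1}$. Then $m/k>c/c_0$, and $m/k\to c/c_0$ as the sides of $\Omega$ grow.

**Theorem 5.2.** *Suppose that $c\ge c_0$ and that each hidden layer has more than $2c_0(4d+1)^\nu$ channels. Then*
$$\delta_\emptyset=c(2d+3)^\nu-c_0,$$
*whereas*
$$(c-2^\nu c_0)_+\,(2d+3)^\nu\ \le\ \delta_I\ \le\ \big(c(2d+3)^\nu-c_0(4d+1)^\nu\big)_+.$$
*Thus the architecture is almost surely injective if $c>2^\nu c_0$. If $c<2^\nu c_0$, this fails for all sufficiently large $d$.*

*Proof:* **Lower bounds.** Let $D$ be admissible for $R=\emptyset$ or $R=I$, and let $S$ be the set of sites of $D\cap I$.

A site in hidden layer $j$ has at most $c_0(2j+1)^\nu$ input ancestors. By (A3), at most twice that many of its vertices lie in $\partial D$. This is fewer than $c_j$, so every hidden site with a parent in $D$ contains a vertex of $D$. Together with (A1), this shows that $D$ occupies exactly the sites $S+Q_j$ in layer $j\le d$.

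Put $N=|S+Q_{d+1}|$. Exactly $cN$ outputs have a parent in $D$. By (A3),
$$|D\cap O|\ge cN-c_0|S|-|C|. \tag{5.1}$$
For $R=\emptyset$ we have $C=\emptyset$. The sumset inequality $N\ge|S|+(2d+3)^\nu-1$ and the assumption $c\ge c_0$ give the first lower bound.

For $R=I$, all input ancestors of $C$ have their sites in $S+Q_{2d}$. Hence $|C|\le c_0|S+Q_{2d}|$. Let $E$ be the segment $\{-d,\dots,d\}$ along a coordinate axis. Every finite $Y\subset\mathbb Z^\nu$ satisfies
$$|Y|+|Y+E+E|\le2|Y+E|.$$
Indeed, on each line parallel to $E$, the second enlargement adds no more points to any gap or end than the first. Applying this along the $\nu$ axes in turn, and retaining the first term at the last step, gives
$$|S|+|S+Q_{2d}|\le2^\nu|S+Q_d|\le2^\nu N.$$
With (5.1) and $N\ge(2d+3)^\nu$, this proves the second lower bound.

**Upper bounds.** Let $D_0$ consist of the inputs at site $0$ and all their descendants. It contains $c(2d+3)^\nu$ outputs. Remove a set $B$ of at most $c_0(4d+1)^\nu$ of these outputs, and call the remainder $D$. Then $\partial D=B$ and (A1) holds. Each vertex of $B$ has at least $c_d>|B|$ parents in $D$, so (A2) holds too.

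For $R=\emptyset$, take $|B|=c_0$. Link $B$ from the inputs at site $0$, giving each path its own hidden channel.

For $R=I$, let $U$ be uniform on $(-1,1)^\nu$. Round $(2d+\frac12)U$ and $(d+\frac32)U$ to the nearest lattice points $x$ and $y$. Then $x$ is uniform on $Q_{2d}$, $y$ is uniform on $Q_{d+1}$, and $\|x-y\|_\infty\le d$.

Choosing channels uniformly, we get a coupling of the uniform distributions on the inputs in $Q_{2d}$ and the outputs in $Q_{d+1}$. After scaling, this is a fractional matching that saturates the smaller side. By integrality of bipartite matching, there is a matching of size
$$\min\{c_0(4d+1)^\nu,\ c(2d+3)^\nu\}$$
whose pairs have sites at distance at most $d$. Let $B$ be the matched outputs.

For a matched pair with sites $x,y$, let $s$ be the coordinatewise nearest point of $Q_d$ to $y$. Then $\|s-y\|_\infty\le1$ and $\|s-x\|_\infty\le d$. Route a path from the input to site $s$ in layer $d$, using a separate channel for each pair. The endpoints form a set $C\subseteq D$ that is linked from $I$ and matched by edges onto $B$. So (A3) holds, which proves the upper bound. $\square$

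**Remarks:** (1) For images, take $\nu=2$, $c=3c_0$ and $d=8$. Since $3\cdot19^2\le33^2$, we get $\delta_I=0$, although $m>3k$ and $\delta_\emptyset=1082c_0$. A change at one input site spreads to radius about $d$. The neurons it reaches are influenced by inputs up to radius $2d$, and all of those inputs can help to cancel the change.

(2) For independent standard Gaussian weights and biases, $\operatorname{dist}_I(w,b)$ obeys the upper bound of Theorem 5.2 with probability tending to $1$ as the sides of $\Omega$ grow. Indeed, solvability of (4.2) for the set above depends only on the parameters in a bounded region. Widely separated translates inside the box give independent events of the same positive probability.

## 6 Conclusions and Future Directions

We have determined, for every feedforward architecture, how many outliers $\ell_0$ minimization corrects with probability one. The answer is the cut formula (2.1), and it does not depend on the activation within the class of Section 2. Recovery of one signal involves one linkage and has an efficient test for each fixed number of outliers. Recovery of all signals involves a second linkage, which accounts both for coNP-completeness and for the factor $2^\nu$.

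Our proofs use a separate weight on each edge, so networks with shared filters remain open. We have also not estimated failure probabilities in general, or the stability under noise that guarantees for $\ell_1$ minimization would require.
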